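\documentclass{article}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\roman*)}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{mydef}{Definition}[section]
\newtheorem{myrem}{Remark}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Comp}{\operatorname{Comp}}

\title{Well-conditioned signings of random combinatorial matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Q_n$ be an $n\times n$ matrix whose rows are independent uniform $0/1$ vectors with exactly $d$ ones. We ask how small the condition number can be made by choosing the signs of the nonzero entries. If $d\ge\lambda n$ for a fixed $\lambda>0$, then with high probability some signing has bounded condition number. If $d=o(n)$, then the best condition number tends to infinity in probability. If in addition $d\to\infty$, then all $2^{nd}$ signings obey the quarter-circle law simultaneously.

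The positive result holds for every large deterministic pattern whose $a\times(n-a)$ submatrices all have density bounded below. For such a pattern and $1\le t\le cn$, a proportion at least $e^{-Ct^2}$ of the signings have smallest singular value at least $tn^{-1/2}$. We deduce that, for large $n$, row and column sums at least $(1/2+\delta)n$ guarantee a signing with condition number at most $C(\delta)$, and that no condition of the form $n/2+o(n)$ guarantees a bounded one.
\end{abstract}

\section{Introduction and Main Results}\label{sec1}

Write $s_1(A)\ge\dots\ge s_n(A)$ for the singular values of a real $n\times n$ matrix $A$. Its condition number
\[
\kappa(A)=s_1(A)/s_n(A)\in[1,\infty]
\]
measures how far $A$ is from a multiple of an orthogonal matrix. Square random matrices are far from orthogonal. By the work of Edelman \cite{Ed} in the Gaussian case, and of Rudelson and Vershynin \cite{RV08,RV08b} for i.i.d.\ centered sub-Gaussian entries, their condition number is typically of order $n$.

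Now let $Q_n$ be the \emph{random combinatorial matrix}, whose rows are independent and uniform among the $0/1$ vectors with exactly $d$ ones. Tran \cite{Tran} bounded its smallest singular value from below when $d=n/2$. Following Cook's treatment of signed regular digraphs \cite{Cook17}, Yu \cite{Yu} considered the entrywise product $M_n=Q_n\circ\Xi$, where $\Xi$ is an independent matrix of i.i.d.\ uniform signs. For $d=n/2$, Yu proved that
\[
\PP\big(s_n(M_n)\le\varepsilon n^{-1/2}\big)\le C\varepsilon+e^{-cn},\qquad\varepsilon\ge0 .
\]
Shi, Song, Yu and Yu \cite{SSYY} added a matching upper bound on $s_n(M_n)$. So $\kappa(M_n)$ is again typically of order $n$.

This model separates the support of the matrix from its signs, which suggests a different question. Suppose that the support is given and that we may choose the signs. How well conditioned can we make the matrix?

\begin{mydef}
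A \emph{pattern} is a matrix $Q\in\{0,1\}^{n\times n}$. A \emph{signing} of $Q$ is a real matrix $M$ with $|M_{ij}|=Q_{ij}$ for all $i,j$. We set
\[
\kappa^*(Q):=\min\{\kappa(M): M\text{ is a signing of }Q\}.
\]
\end{mydef}

For the all-ones pattern, this is the problem of approximately Hadamard matrices. Dong and Rudelson \cite{DR} proved that $\kappa^*$ is then bounded, using quadratic residues and Vinogradov's theorem. Steinerberger \cite{St} obtained circulant examples from flat Littlewood polynomials. Alexeev, Jasper and Mixon \cite{AJM} showed that $\kappa^*\to1$, starting from Hadamard matrices of nearby orders. All three constructions begin with a highly structured matrix, and none of them accommodates a general pattern of zeros.

Our main result locates the threshold for random supports.

\begin{Theorem}\label{main}
Let $1\le d=d(n)\le n$.
\begin{enumerate}
\item For every $\lambda\in(0,1]$ there are $C,c>0$ such that, if $d\ge\lambda n$ and $n$ is sufficiently large, then
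\[
\PP\big(\kappa^*(Q_n)\le C\big)\ge1-e^{-cn}.
\]
\item If $d=o(n)$, then $\kappa^*(Q_n)\to\infty$ in probability.
\end{enumerate}
\end{Theorem}

\begin{myrem}
Sparsity alone does not explain (ii). A direct sum of Hadamard matrices of order $d$ has $d$ nonzero entries per row and condition number $1$.
\end{myrem}

Each half of Theorem \ref{main} comes from a stronger statement. Below the threshold, the signs have no influence at all on the limiting distribution of the singular values. For a signing $M$ of $Q_n$, put
\[
\mu_M:=\frac1n\sum_{j=1}^n\delta_{s_j(M)/\sqrt d},\qquad
\mu_{\mathrm{qc}}(dx):=\frac1\pi\sqrt{4-x^2}\,\mathbf 1_{[0,2]}(x)\,dx ,
\]
and let
\[
\Delta:=\frac1d+\frac1{\log(en/d)} .
\]

\begin{Theorem}\label{rigid}
Let $n\ge2$ and $1\le d\le n$.
\begin{enumerate}
\item With probability at least $1-2e^{-n}$, every signing $M$ of $Q_n$ satisfies
\[
s_n(M)\le C\Delta^{1/6}\sqrt d ,
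\]
where $C$ is an absolute constant.
\item Along any sequence of pairs $(n,d)$ with $d\to\infty$ and $d/n\to0$,
\[
\max_{M}\ \sup_{x\ge0}\big|\mu_M([0,x])-\mu_{\mathrm{qc}}([0,x])\big|\longrightarrow0
\]
in probability. The maximum is over all signings $M$ of $Q_n$.
\end{enumerate}
\end{Theorem}

\begin{myrem}
By Theorem \ref{main}(i), the conclusion of (ii) fails when $d\ge\lambda n$. The closest result known to us is Augeri's large deviation principle for sparse Wigner matrices with independent entries \cite{Au}. There, deviations of the spectral measure at speed $nd$ are described by changes of the variance profile. We do not use that work.

We do not expect the rate in (i) to be sharp, and we do not determine the order of growth of $\kappa^*(Q_n)$ for $d=o(n)$.
\end{myrem}

Above the threshold, the support need not be random. A pattern is called fully indecomposable if it has no zero submatrix of size $a\times(n-a)$ with $0<a<n$. We use a quantitative form of this condition.

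\begin{mydef}
Let $\nu\in(0,1]$. A pattern $Q$ is \emph{$\nu$-indecomposable} if
\[
e(X,Y):=\sum_{i\in X,\,j\in Y}Q_{ij}\ge\nu|X||Y|
\]
for all $X,Y\subseteq[n]$ with $|X|+|Y|=n$.
\end{mydef}

\begin{Theorem}\label{dense}
For every $\nu\in(0,1]$ there are $C,c>0$ with the following property. Let $n$ be sufficiently large in terms of $\nu$, let $Q$ be a $\nu$-indecomposable $n\times n$ pattern, and let $M$ be a uniformly random signing of $Q$. Then, for all $1\le t\le cn$,
\[
\PP\big(s_n(M)\ge tn^{-1/2}\ \text{ and }\ s_1(M)\le C\sqrt n\big)\ge e^{-Ct^2}.
\]
In particular, $\kappa^*(Q)\le C/c$.
\end{Theorem}

\begin{myrem}
The exponent $t^2$ cannot be improved. For the all-ones pattern, Litvak, Tikhomirov and Tomczak-Jaegermann \cite{LTT} proved that $\PP(\kappa(M)\le n/t)\le2e^{-ct^2}$ for $t\ge1$. Theorem \ref{dense} supplies the matching lower bound. Thus the proportion of $n\times n$ sign matrices with condition number at most $K$ is $\exp(-\Theta(n^2/K^2))$ throughout the range $C\le K\le cn$. Our argument also gives the bounded condition number of \cite{DR} without any number theory.
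\end{myrem}

If all row and column sums of $Q$ are at least $n/2$, then Hall's theorem gives $\operatorname{per}Q>0$. Since $\EE\det(Q\circ\Xi)^2=\operatorname{per}Q$, some signing is then invertible. Theorems \ref{rigid} and \ref{dense} together show how much more is needed for a bounded condition number.

\begin{Theorem}\label{dirac}
Let $0\le m=m(n)\le n/2$. Let $\mathcal K_n$ be the maximum of $\kappa^*(Q)$ over all $n\times n$ patterns whose row and column sums are at least $n/2+m$.
\begin{enumerate}
\item If $m\ge\delta n$ for a fixed $\delta>0$, then $\mathcal K_n\le C(\delta)$ for all sufficiently large $n$.
\item If $m=o(n)$, then $\mathcal K_n\to\infty$.
\end{enumerate}
\end{Theorem}

We now describe the proofs. Theorem \ref{rigid} requires a union bound over $2^{nd}$ signings. We reveal the rows in a random order and evaluate, on each row, a quadratic form determined by the earlier rows. The diagonal part of this form does not involve the signs of the new row, and a property of the support alone controls it. The off-diagonal part satisfies a concentration inequality whose exponent gains a factor $\log(en/d)$. This factor pays for the union bound when $d=o(n)$.

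For Theorem \ref{dense}, we sign all but $k\asymp t$ rows uniformly at random. These rows have a $k$-dimensional kernel, and their smallest singular value is at least $ck/\sqrt n$. We then bias the signs of the last $k$ rows so that their mean, restricted to the kernel, is exactly a multiple of an orthogonal matrix. Choosing this orthogonal matrix at random keeps the bias from aligning with the small singular directions of the first rows. The change of measure costs a factor $e^{-Ck^2}$. Rounding a real matrix to biased signs is also used in \cite{AJM}, where the real matrix is a flat orthogonal matrix fixed in advance.

\subsection{Notation}
We write $\|x\|_2$ for the Euclidean norm, and $\|A\|$ and $\|A\|_\HS$ for the operator and Hilbert--Schmidt norms. For matrices of equal size, $\langle A,B\rangle=\tr(A^\top B)$. If $A$ has full row rank, then $A^+=A^\top(AA^\top)^{-1}$.

For $I\subseteq[n]$, the vector $x_I$ is the coordinate projection of $x$ onto $I$, and $M_I$ is the submatrix formed by the rows indexed by $I$. The rows of $M$, viewed as column vectors, are $R_1,\dots,R_n$, and $N_i$ is the support of $R_i$.

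The letters $C,c$ denote positive constants that may change from line to line. They are absolute in Sections \ref{sec2}--\ref{sec4} and may depend on $\nu$ in Section \ref{sec5}.

\subsection{Organization}
Section \ref{sec2} collects standard tools. Section \ref{sec3} treats quadratic forms in the rows, uniformly over all signings. Theorem \ref{rigid} is proved in Section \ref{sec4} and Theorem \ref{dense} in Section \ref{sec5}. Section \ref{sec6} derives Theorems \ref{main} and \ref{dirac}.

\section{Preliminaries}\label{sec2}

We start with a consequence of the Hanson--Wright inequality.

\begin{lemma}[{\cite[Theorem 2.1]{RV13}}]\label{HW}
Let $\xi$ be a vector of independent uniform signs, and let $T$ be a matrix with $\|T\|\le1$. Then
\[
\PP\big(\|T\xi\|_2\le\tfrac12\|T\|_\HS\big)\le2\exp(-c\|T\|_\HS^2).
\]
Note that $\|T\|_\HS^2=\EE\|T\xi\|_2^2$.
\end{lemma}

The next lemma records Erd\H{o}s's form of the Littlewood--Offord inequality \cite{Er} and the tensorization lemma \cite[Lemma 2.2]{RV08}.

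\begin{lemma}\label{LO}
\begin{enumerate}
\item Let $\xi$ be a vector of independent uniform signs, and let $x$ have at least $m\ge1$ coordinates of modulus at least $r>0$. Then $\PP(|\langle\xi,x\rangle|\le s)\le C(1+s/r)/\sqrt m$ for all $s\ge0$.
\item Let $X_1,\dots,X_m$ be independent, with $\PP(|X_i|\le s)\le bs$ for all $s\ge s_0>0$. Then $\PP(\sum_iX_i^2\le s^2m)\le(Cbs)^m$ for all $s\ge s_0$.
\end{enumerate}
\end{lemma}

A random scalar, vector or matrix $Z$ is called \emph{$b$-sub-Gaussian} if
\[
\EE e^{\langle Z,Y\rangle}\le e^{b^2\|Y\|_\HS^2/2}
\]
for every fixed $Y$ of the same size. For a scalar $Z$, averaging over an independent standard Gaussian $g$ gives
\begin{equation}\label{square}
\EE e^{Z^2/(4b^2)}=\EE e^{gZ/(\sqrt2\,b)}\le\EE e^{g^2/4}=\sqrt2 .
\end{equation}

We use two facts due to Hoeffding \cite{Ho}. First, a centered variable with values in an interval of length $\ell$ is $(\ell/2)$-sub-Gaussian. Second, the exponential moments of a sum sampled without replacement are at most those of the same sum sampled with replacement. We also need concentration on the special orthogonal group.

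\begin{lemma}[{see \cite[Theorem 5.2.7]{Ve}}]\label{SO}
Let $W$ be Haar distributed on $SO(k)$, where $k\ge3$. If $f:SO(k)\to\R$ is $\ell$-Lipschitz for the Hilbert--Schmidt distance, then $f(W)-\EE f(W)$ is $(C\ell/\sqrt k)$-sub-Gaussian.
\end{lemma}

The following bound is standard. Its proof is the Gaussian comparison argument of \cite{HKZ} followed by a net.

\begin{lemma}\label{norm}
Let $Z$ be a $b$-sub-Gaussian matrix with at most $k$ rows, and let $T$ be a fixed matrix. With probability at least $1-e^{-k}$,
\[
\|ZT\|\le7b\big(\|T\|_\HS+\sqrt k\,\|T\|\big).
\]
\end{lemma}

\begin{proof}
We may assume that $b=\|T\|=1$. For a unit vector $u$, the vector $z=Z^\top u$ is $1$-sub-Gaussian. If $g$ is an independent standard Gaussian vector, then
\[
\EE e^{\|T^\top z\|_2^2/4}=\EE e^{\langle z,Tg\rangle/\sqrt2}\le\EE e^{\|Tg\|_2^2/4}
=\prod_j\Big(1-\frac{s_j(T)^2}2\Big)^{-1/2}\le e^{\|T\|_\HS^2/2}.
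\]
So $\|T^\top z\|_2^2\le2\|T\|_\HS^2+12k$ outside an event of probability $e^{-3k}$. Take a union bound over a $\frac12$-net of unit vectors $u$ of size at most $5^k$. The norm $\|ZT\|$ is at most twice the maximum of $\|T^\top Z^\top u\|_2$ over this net.
\end{proof}

\section{Quadratic forms in signed combinatorial vectors}\label{sec3}

In this section $n\ge2$, $p=d/n$ and $L=\log(e/p)\ge1$. The gain of a factor $L$ below reflects the small sub-Gaussian constant of a sparse Bernoulli variable, which goes back to Kearns and Saul \cite{KS}. It is essential that the diagonal is removed.

\begin{lemma}\label{offdiag}
Let $R$ be uniform among the vectors in $\{-1,0,1\}^n$ with exactly $d$ nonzero coordinates. Let $\|A\|\le1$ and $Y=\sum_{j\ne l}A_{jl}R(j)R(l)$. Then
\[
\EE\exp\Big(\frac{LY^2}{512\,d}\Big)\le\sqrt2 .
\]
\end{lemma}

\begin{proof}
We first check that
\begin{equation}\label{KS}
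1+2p(\cosh u-1)\le e^{4u^2/L},\qquad u\in\R .
\end{equation}
If $|u|\le L/2$, then $2p(\cosh u-1)\le pu^2e^{|u|}\le u^2e^{1-L/2}\le2u^2/L$. If $|u|>L/2$, then the left side of \eqref{KS} is at most $2\cosh u-1\le\cosh^2u\le e^{2|u|}\le e^{4u^2/L}$.

Let $I$ be an independent uniform subset of $[n]$ of size $\lceil n/2\rceil$. Then
\[
Y=\alpha\,\EE_I\langle R_I,AR_{I^c}\rangle,\qquad\alpha=\frac{n(n-1)}{|I|(n-|I|)}\le4 .
\]
Fix $I$ and condition on $R_{I^c}$. The vector $v=AR_{I^c}$ is now fixed, and $\|v\|_2^2\le d$. The support $N$ of $R_I$ is a uniform subset of $I$ of a given size, which is at most $d$, and it carries independent uniform signs. In particular, $\PP(J\subseteq N)\le(2p)^{|J|}$ for every $J\subseteq I$.

Expanding the product in the nonnegative quantities $\cosh(\theta v_j)-1$ and using \eqref{KS}, we get
\[
\EE e^{\theta\langle R_I,v\rangle}=\EE\prod_{j\in N}\cosh(\theta v_j)
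\le\prod_{j\in I}\big(1+2p(\cosh(\theta v_j)-1)\big)\le e^{4\theta^2d/L}.
\]
Jensen's inequality in $I$ now gives $\EE e^{\theta Y}\le e^{64\theta^2d/L}$. Apply \eqref{square} with $b^2=128d/L$.
\end{proof}

A \emph{rule} is a fixed map $\Phi$ that assigns a symmetric matrix $0\preceq A\preceq I_n$ to every finite sequence of vectors in $\{-1,0,1\}^n$, including the empty sequence. Given a signing $M$ of $Q_n$, a permutation $\pi$ of $[n]$ and $m\in[n]$, set
\[
A_m:=\Phi(R_{\pi(1)},\dots,R_{\pi(m-1)}),\qquad
\zeta_m:=\frac1dR_{\pi(m)}^\top A_mR_{\pi(m)}-\frac1n\tr A_m .
\]
We write $\EE_\pi$ for the average over all permutations, with $M$ held fixed.

\begin{proposition}\label{rule}
Fix a rule $\Phi$. With probability at least $1-2e^{-n}$, the pattern $Q_n$ has the following property. For every signing $M$ of $Q_n$ and every integer $1\le k\le n/2$, there is an integer $m\in(n-2k,n-k]$ such that
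\[
\EE_\pi\zeta_m^2\le C\Delta\,\frac nk .
\]
\end{proposition}

\begin{proof}
Let $Y_m$ be the off-diagonal part of $R_{\pi(m)}^\top A_mR_{\pi(m)}$, and let $f_m\in[0,1]^n$ be the diagonal of $A_m$. Then
\[
\zeta_m=\frac{Y_m}d+D_{\pi(m)}(f_m),\qquad\text{where}\quad
D_i(f):=\frac1d\sum_{j\in N_i}f(j)-\frac1n\sum_{j=1}^nf(j).
\]

\emph{The off-diagonal part.} Put
\[
S(M):=\frac L{512\,d}\,\EE_\pi\sum_{m=1}^nY_m^2 .
\]
First take $M=M_n$, whose rows are independent. For a fixed $\pi$, reveal the rows in the order given by $\pi$ and apply Lemma \ref{offdiag} at each step. Together with Jensen's inequality in $\pi$, this yields $\EE e^{S(M_n)}\le2^{n/2}$.

Given $Q_n$, each of its signings has probability $2^{-nd}$. Therefore
\begin{align*}
\PP\big(Q_n\text{ has a signing }M\text{ with }S(M)>3nd\big)
&\le2^{nd}\,\PP\big(S(M_n)>3nd\big)\\
&\le2^{nd+n/2}e^{-3nd}\le e^{-n}.
\end{align*}
Outside this event, every signing satisfies
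\begin{equation}\label{offsum}
\sum_{m=1}^n\EE_\pi(Y_m/d)^2\le1536\,n/L .
\end{equation}

\emph{The diagonal part.} For a fixed $f\in[0,1]^n$, the variables $D_i(f)$ are independent. By Hoeffding's inequalities they are $(4d)^{-1/2}$-sub-Gaussian. So \eqref{square} gives
\[
\PP\Big(d\sum_iD_i(f)^2>3n\Big)\le2^{n/2}e^{-3n}.
\]
The sum is convex in $f$, so its maximum over $[0,1]^n$ is attained at one of the $2^n$ vertices. Hence, with probability at least $1-e^{-n}$,
\begin{equation}\label{diagsum}
\sum_{i=1}^nD_i(f)^2\le3n/d\qquad\text{for all }f\in[0,1]^n .
\end{equation}

Assume \eqref{offsum} and \eqref{diagsum}, and fix $M$ and $k$. By \eqref{offsum}, some $m\in(n-2k,n-k]$ has $\EE_\pi(Y_m/d)^2\le1536\,n/(kL)$. Given $\pi(1),\dots,\pi(m-1)$, the vector $f_m$ is fixed and $\pi(m)$ is uniform on more than $k$ indices. By \eqref{diagsum}, $\EE_\pi D_{\pi(m)}(f_m)^2\le3n/(kd)$. The two bounds prove the proposition.
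\end{proof}

\section{Proof of Theorem \ref{rigid}}\label{sec4}

\subsection{The smallest singular value}
As in \cite[Section 4]{DR}, we bound $s_n$ by distances to subspaces. Let $\Phi$ return the orthogonal projection onto the orthogonal complement of the span of its arguments. Assume that $Q_n$ has the property in Proposition \ref{rule}.

Let $M$ be an invertible signing, and write $s_n(M)^2=\beta d$. Every row has norm $\sqrt d$, so $0<\beta\le1$. We must show that $\beta^3\le C\Delta$. This is clear if $\beta n<4$, because $\Delta\ge1/n$.

Otherwise, let $k=\lfloor\beta n/4\rfloor\ge\beta n/8$, and take $m$ from Proposition \ref{rule}. For every $\pi$ we have
\[
\tr A_m=n-m+1\le2k\le\beta n/2 .
\]
Also, $R_{\pi(m)}^\top A_mR_{\pi(m)}$ is the squared distance from one row to the span of some other rows, so it is at least $s_n(M)^2$. Thus $\zeta_m\ge\beta/2$ for every $\pi$. It follows that $\beta^2/4\le8C\Delta/\beta$, which proves (i).

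\subsection{The quarter-circle law}
We adapt the resolvent proof of the Marchenko--Pastur law \cite{MP}. The random order takes the place of the independence of the rows. For $z>0$, put
\[
g_M(z):=\int\frac{\mu_M(dx)}{z+x^2},\qquad g_0(z):=\int\frac{\mu_{\mathrm{qc}}(dx)}{z+x^2}.
\]
It is classical that $g_0=g_0(z)$ is the positive solution of $zg_0=1/(1+g_0)$.

Fix $z$, and use the rule
\[
\Phi(x_1,\dots,x_r)=z\Big(zI_n+\frac1d\sum_{i\le r}x_ix_i^\top\Big)^{-1}.
\]
Assume that $Q_n$ has the property in Proposition \ref{rule}. Fix a signing $M$ and write $g=g_M(z)$. Since $\Delta\to0$ and $\Delta\ge1/n$, the integer $k=\lceil\Delta^{1/3}n\rceil$ eventually satisfies $k\le2\Delta^{1/3}n\le n/2$. Let $m$ be the index given by the proposition, and set
\[
G_r:=\Big(zI_n+\frac1d\sum_{i\le r}R_{\pi(i)}R_{\pi(i)}^\top\Big)^{-1},\qquad
q:=\frac1dR_{\pi(m)}^\top G_{m-1}R_{\pi(m)}\ge0 .
\]
We have $\frac1n\tr G_n=g$ for every $\pi$. By interlacing,
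\begin{equation}\label{rank}
\Big|\frac1n\tr G_r-g\Big|\le\frac{n-r}{nz},\qquad 0\le r\le n .
\end{equation}
Since $A_m=zG_{m-1}$, we obtain
\begin{equation}\label{qg}
\EE_\pi|q-g|\le\frac1z\Big(\EE_\pi|\zeta_m|+\frac{2k}n\Big)\le\frac{C\Delta^{1/3}}z .
\end{equation}

Taking the trace of $G_m^{-1}G_m=I_n$ gives
\[
n-z\tr G_m=\sum_{i\le m}\frac1dR_{\pi(i)}^\top G_mR_{\pi(i)} .
\]
The matrix $G_m$ does not depend on the order of the first $m$ rows. Hence all $m$ terms on the right have the same average over $\pi$. By the Sherman--Morrison formula, the last term equals $q/(1+q)$. Therefore
\[
1-z\,\EE_\pi\frac1n\tr G_m=\frac mn\,\EE_\pi\frac q{1+q}.
\]
The function $x\mapsto x/(1+x)$ is bounded by $1$ and is $1$-Lipschitz on $[0,\infty)$. So \eqref{rank} and \eqref{qg} imply
\[
\Big|zg-\frac1{1+g}\Big|\le C(1+z^{-1})\Delta^{1/3}.
\]
The function $x\mapsto zx-1/(1+x)$ has slope at least $z$ on $[0,\infty)$ and vanishes at $g_0$. We conclude that, with probability at least $1-2e^{-n}$,
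\[
\max_M|g_M(z)-g_0(z)|\le Cz^{-1}(1+z^{-1})\Delta^{1/3}.
\]

Realize the patterns on a common probability space. Every subsequence has a further subsequence along which, almost surely, the left side tends to zero for all rational $z>0$. Along it, choose signings $M$ that attain the maximum in (ii). The measures $\mu_M$ have second moment $1$, so they are tight. Every weak limit has transform $g_0$, and hence equals $\mu_{\mathrm{qc}}$. Since $\mu_{\mathrm{qc}}$ has no atoms, the distribution functions converge uniformly. This proves (ii).\qed

\section{Proof of Theorem \ref{dense}}\label{sec5}

Throughout this section, $Q$ is $\nu$-indecomposable, $M$ is a uniformly random signing of $Q$, and $n$ is large. Set $\delta=\nu/8$. Taking $|X|=1$ or $|Y|=1$ in the definition shows that every row and column of $Q$ has at least $\nu(n-1)\ge4\delta n$ ones. By Lemma \ref{norm}, $\|M\|\le14\sqrt n$ with probability at least $1-e^{-n}$.

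\subsection{Approximate kernel vectors are spread}

\begin{mydef}
A vector $x\in\R^n$ is \emph{$\rho$-spread} if $|x_j|\ge\rho\|x\|_2/\sqrt n$ for all but at most $\delta n$ indices $j$.
\end{mydef}

The next lemma is a coarse form of no-gaps delocalization \cite{RV16}. Its proof raises the level of compressibility in finitely many steps, as Rudelson and Zeitouni \cite{RZ} and Cook \cite{Cook18} do for broadly connected variance profiles.

\begin{lemma}\label{nogaps}
There are $\rho,c>0$, depending only on $\nu$, such that the following holds with probability at least $1-e^{-cn}$. For every $S\subseteq[n]$ with $|S|\le\rho n$, every unit vector $x$ with $\|M_{S^c}x\|_2\le\rho\sqrt n$ is $\rho$-spread.
\end{lemma}

\begin{proof}
Let $\Comp(\theta,r)$ be the set of unit vectors within distance $r$ of a vector with at most $\theta n$ nonzero coordinates. A unit vector outside $\Comp(\theta,r)$ has more than $\theta n$ coordinates of modulus at least $r/\sqrt n$.

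Call $\theta$ \emph{good} if there are $r,c>0$, depending only on $\nu$ and $\theta$, such that for large $n$ and each fixed $S$ with $|S|\le rn$,
\[
\PP\Big(\|M\|\le14\sqrt n,\ \inf_{x\in\Comp(\theta,r)}\|M_{S^c}x\|_2\le r\sqrt n\Big)\le e^{-cn}.
\]
It suffices to find a good $\theta>1-\delta$. Indeed, we can then choose $\rho\le r$ so small that there are at most $e^{cn/2}$ sets $S$ of size at most $\rho n$, and take a union bound.

\emph{A small $\theta_0$ is good.} Let $r=\nu/300$. Every column of $M_{S^c}$ has at least $\nu n/4$ nonzero entries. Hence $\EE\|M_{S^c}x\|_2^2\ge\nu n/4$ for each unit vector $x$. The linear map from the signs to $M_{S^c}x$ has norm at most $1$. By Lemma \ref{HW},
\[
\PP\big(\|M_{S^c}x\|_2\le\sqrt{\nu n}/4\big)\le2e^{-cn}.
\]
The unit vectors with at most $\theta_0n$ nonzero coordinates have an $r$-net of size at most $(3e/(r\theta_0))^{\theta_0n}$. Each point of $\Comp(\theta_0,r)$ is within $3r$ of this net, and $(3\cdot14+1)r<\sqrt\nu/4$. A union bound shows that a sufficiently small $\theta_0\in(0,\delta]$ is good.

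\emph{Expansion.} Put $\gamma=\nu\theta_0/21$. Let $Y$ be a set of columns with $\theta_0n\le|Y|\le(1-\theta_0/2)n$. We claim that at least $|Y|+4\gamma n$ rows have $\gamma n$ or more ones in $Y$.

Suppose not, and let $X$ consist of the $n-|Y|$ rows with the fewest ones in $Y$. Fewer than $4\gamma n$ rows of $X$ have $\gamma n$ or more ones in $Y$. Therefore
\[
e(X,Y)\le5\gamma n^2<\nu\theta_0n^2/4\le\nu|X||Y| ,
\]
which is a contradiction.

\emph{If $\theta\in[\theta_0,1-\delta]$ is good, then so is $\theta+\gamma$.} Let $r$ be the constant for $\theta$. Let $r'\le\min(r,\gamma)$ be a small constant, and let $|S|\le r'n$. We only need to treat the set
\[
U:=\Comp(\theta+\gamma,r')\setminus\Comp(\theta,r).
\]
Fix $x\in U$, and choose a set $Y$ of $\lceil\theta n\rceil$ coordinates on which $|x_j|\ge r/\sqrt n$. By the claim, at least $(\theta+3\gamma)n$ rows outside $S$ have $\gamma n$ or more ones in $Y$. For each such row, Lemma \ref{LO}(i) gives $\PP(|\langle R_i,x\rangle|\le s)\le Cs$ for all $s\ge n^{-1/2}$. By Lemma \ref{LO}(ii),
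\[
\PP\big(\|M_{S^c}x\|_2\le57r'\sqrt n\big)\le(C'r')^{(\theta+3\gamma)n},
\]
where $C'$ does not depend on $r'$.

The set $U$ is covered by $2^n(3/r')^{(\theta+\gamma)n}$ balls of radius $2r'$. So it contains a $4r'$-net of at most this size. If $r'$ is small enough, then with probability at least $1-e^{-n}$ all points $x$ of the net satisfy $\|M_{S^c}x\|_2>57r'\sqrt n$. When also $\|M\|\le14\sqrt n$, it follows that $\|M_{S^c}x\|_2>r'\sqrt n$ on all of $U$. Thus $\theta+\gamma$ is good.

After at most $\lceil1/\gamma\rceil$ steps we reach a good $\theta>1-\delta$.
\end{proof}

Fix $\rho\in(0,1)$ as in Lemma \ref{nogaps}. From now on, \emph{spread} means $\rho$-spread. With $a:=\delta\rho^2$, every spread vector $x$ satisfies
\begin{equation}\label{mass}
\|x_I\|_2^2\ge a\|x\|_2^2\qquad\text{whenever }|I|\ge2\delta n .
\end{equation}
Let $\mathcal E$ be the event that $\|M\|\le14\sqrt n$ and that the conclusion of Lemma \ref{nogaps} holds for both $M$ and $M^\top$. The pattern $Q^\top$ is also $\nu$-indecomposable, so $\PP(\mathcal E)\ge1-e^{-cn}$.

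\subsection{Invertibility of the first $n-k$ rows}

We test left singular vectors on a random set of coordinates. This idea comes from Rudelson and Vershynin's work on rectangular matrices \cite{RV09}.

\begin{proposition}\label{top}
There are $k_0$ and $C_1$, depending only on $\nu$, such that the following holds for $k_0\le k\le\rho n/2$. With probability at least $1/2$, the matrix $A=M_{[n-k]}$ has full row rank, every vector of $\ker A$ is spread, and
\[
\|A\|\le14\sqrt n,\qquad\|A^+\|\le C_1\frac{\sqrt n}k,\qquad\|A^+\|_\HS\le C_1\sqrt{\frac nk}.
\]
\end{proposition}

\begin{proof}
We first show that, for some $c_1>0$ and all $k_0\le k\le\rho n/2$,
\begin{equation}\label{rect}
\PP\big(\mathcal E\cap\{s_{n-k}(M_{[n-k]})\le c_1k/\sqrt n\}\big)\le Ce^{-ck}.
\end{equation}

Let $\eta\in(0,1)$ be a small constant and $j=\lfloor\eta k\rfloor$. We take $k_0\ge1/\eta$, so that $j\ge\eta k/2$. Fix $J\subseteq[n-k]$ with $|J|=j$. Choose an $n\times k$ matrix $K_J$ with orthonormal columns in $\ker M_{[n-k]\setminus J}$, as a function of $M_{[n-k]\setminus J}$. On $\mathcal E$ these columns are spread, because $k+j\le\rho n$. Let $\mathcal B_J$ be the event that the columns of $K_J$ are spread and that
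\[
\|K_J^\top M_J^\top v\|_2<\tfrac14\sqrt{ak}\qquad\text{for some unit vector }v\in\R^J .
\]

Condition on $M_{[n-k]\setminus J}$, and suppose that the columns of $K_J$ are spread. For a fixed unit vector $v$, \eqref{mass} gives
\[
\EE\|K_J^\top M_J^\top v\|_2^2=\sum_{i\in J}v_i^2\sum_{l=1}^k\|(K_Je_l)_{N_i}\|_2^2\ge ak .
\]
The map from the signs of $M_J$ to $K_J^\top M_J^\top v$ has norm at most $1$. By Lemma \ref{HW}, $\|K_J^\top M_J^\top v\|_2\ge\frac12\sqrt{ak}$ outside an event of probability $2e^{-ck}$, where $c$ does not depend on $\eta$. By Lemma \ref{norm}, $\|M_JK_J\|\le14\sqrt k$ outside an event of probability $e^{-k}$.

Take a union bound over a $(\sqrt a/56)$-net of the unit sphere of $\R^J$, which has size at most $(168/\sqrt a)^{\eta k}$. For small $\eta$ this gives $\PP(\mathcal B_J)\le3e^{-ck}$.

Now suppose that the event in \eqref{rect} occurs, with $c_1\le\rho$. Choose a unit vector $u\in\R^n$ supported on $[n-k]$ with $\|M^\top u\|_2\le c_1k/\sqrt n$. Since $\mathcal E$ holds, $u$ is spread. So at most a fraction $\delta\le1/8$ of the indices $i\in[n-k]$ have $|u_i|<\rho/\sqrt n$. By Markov's inequality, at least half of the sets $J$ satisfy
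\[
\|u_J\|_2\ge\rho\sqrt{j/(2n)} .
\]
If $\mathcal B_J$ fails for such a set $J$, then, viewing $u_J$ as an element of $\R^J$,
\[
\|M^\top u\|_2\ge\|K_J^\top M^\top u\|_2=\|K_J^\top M_J^\top u_J\|_2\ge\frac{\rho\sqrt{a\eta}}8\cdot\frac k{\sqrt n}.
\]
This is impossible if $c_1<\rho\sqrt{a\eta}/8$. Hence $\mathcal B_J$ occurs for at least half of the sets $J$. The probability of this is at most $2\max_J\PP(\mathcal B_J)$, which proves \eqref{rect}.

Sum \eqref{rect} with $k$ replaced by each integer $l\in[k,\rho n/2]$. If $k_0$ is large, then with probability at least $1/2$ the event $\mathcal E$ holds and, for all these $l$,
\[
s_{n-l}(A)\ge s_{n-l}(M_{[n-l]})>c_1l/\sqrt n .
\]
The first inequality holds because deleting rows does not increase singular values. By monotonicity, $s_{n-l}(A)\ge cl/\sqrt n$ for all $k\le l<n$. Thus $A$ has full row rank, $\|A^+\|\le C\sqrt n/k$, and
\[
\|A^+\|_\HS^2\le C\sum_{l\ge k}\frac n{l^2}\le\frac{Cn}k .
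\]
The remaining assertions follow from $\mathcal E$.
\end{proof}

\subsection{Signing the last $k$ rows}

Fix a matrix $A$ with the properties in Proposition \ref{top}. Let $K$ be an $n\times k$ matrix whose columns form an orthonormal basis of $\ker A$. We next show that the projection onto $\ker A$ of the mean of a biased row can be prescribed. This is a Kashin-type representation (compare \cite{LV}), with the extra feature that the coefficients depend on the target in an odd and Lipschitz way.

\begin{lemma}\label{lift}
Let $h=a/3$ and $i\in[n]$. There is an odd, $h^{-1}$-Lipschitz map
\[
\phi_i:\{w\in\R^k:\|w\|_2<h\sqrt{\delta n}\}\to[-1,1]^n
\]
such that $\phi_i(w)$ is supported on $N_i$ and $K^\top\phi_i(w)=w$.
\end{lemma}

\begin{proof}
For $z\in\R^k$, define
\[
F(z):=\sum_{l\in N_i}\log\cosh((Kz)_l),\qquad
\psi(z):=\big(\mathbf 1_{\{l\in N_i\}}\tanh((Kz)_l)\big)_{l\le n}.
\]
Then $\nabla F=K^\top\psi$, and $\psi$ is odd and $1$-Lipschitz.

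Let $\Omega$ be the closed ball of radius $\sqrt{\delta n}$ in $\R^k$. For $z\in\Omega$, at most $\delta n$ coordinates of $Kz$ exceed $1$ in modulus. Hence the set $I=\{l\in N_i:|(Kz)_l|\le1\}$ has at least $3\delta n$ elements. We have $\cosh^{-2}(1)>1/3$, and $Kv$ is spread for every $v\in\R^k$. By \eqref{mass},
\[
v^\top\nabla^2F(z)v=\sum_{l\in N_i}\frac{(Kv)_l^2}{\cosh^2((Kz)_l)}\ge\frac13\|(Kv)_I\|_2^2\ge h\|v\|_2^2 .
\]
Consequently,
\begin{equation}\label{mono}
\langle\nabla F(z)-\nabla F(z'),z-z'\rangle\ge h\|z-z'\|_2^2,\qquad z,z'\in\Omega .
\end{equation}

Let $\|w\|_2<h\sqrt{\delta n}$. Since $\nabla F(0)=0$, \eqref{mono} gives $\langle\nabla F(z)-w,z\rangle>0$ on the boundary of $\Omega$. So the minimum of $F(z)-\langle w,z\rangle$ over $\Omega$ is attained at an interior point $z(w)$, where $\nabla F(z(w))=w$. By \eqref{mono}, this equation has only one solution in $\Omega$, and $w\mapsto z(w)$ is $h^{-1}$-Lipschitz. Uniqueness also shows that this map is odd. Take $\phi_i(w)=\psi(z(w))$.
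\end{proof}

\begin{proposition}\label{bottom}
There are $c_2,C_2>0$, depending only on $\nu$, such that the following holds for $\max(k_0,3)\le k\le c_2n$. Let $A$ have the properties in Proposition \ref{top}. Then a proportion at least $e^{-C_2k^2}$ of the signings $B$ of the last $k$ rows of $Q$ give an invertible matrix $M'=\binom AB$ with
\begin{equation}\label{goal}
\|M'\|\le C_2\sqrt n,\qquad\|(M')^{-1}\|\le C_2\sqrt n/k .
\end{equation}
\end{proposition}

\begin{proof}
Let $\tau=28\sqrt k$, and choose $c_2\le\rho/2$ so that $\tau<h\sqrt{\delta n}$. Let $W$ be Haar distributed on $SO(k)$, with rows $w_1,\dots,w_k$. Let $X$ be the $k\times n$ matrix with rows $\phi_{n-k+i}(\tau w_i)$. By Lemma \ref{lift},
\begin{equation}\label{mean}
XK=\tau W,\qquad\|X\|_\HS^2\le k\tau^2/h^2\le Ck^2 .
\end{equation}
Given $W$, let $B$ be the random signing of the last $k$ rows that has independent entries and mean $X$. It exists because $X$ has entries in $[-1,1]$ and vanishes off the pattern.

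\emph{The matrix $B$ is sub-Gaussian.} Given $W$, the matrix $B-X$ is $1$-sub-Gaussian by Hoeffding's lemma. For a fixed matrix $Y$, the function $W\mapsto\langle X,Y\rangle$ is $(\tau\|Y\|_\HS/h)$-Lipschitz. Its mean is zero, because each $w_i$ is uniform on the sphere and the maps $\phi_i$ are odd.

By Lemma \ref{SO}, $X$ is sub-Gaussian with constant $C\tau/(h\sqrt k)=28C/h$. Integrating first over $B$ given $W$, we see that $B$ is $b$-sub-Gaussian, where $b$ depends only on $\nu$.

\emph{The completed matrix is well conditioned.} Apply Lemma \ref{norm} three times. With probability at least $1-3e^{-k}\ge1/2$,
\[
\|(B-X)K\|\le14\sqrt k=\frac\tau2,\qquad
\|BA^+\|\le14bC_1\sqrt{\frac nk},\qquad
\|B\|\le14b\sqrt n .
\]
On this event, \eqref{mean} shows that $BK$ is invertible and $\|(BK)^{-1}\|\le2/\tau$. For any $y_1\in\R^{n-k}$ and $y_2\in\R^k$, the vector
\[
x=A^+y_1+K(BK)^{-1}(y_2-BA^+y_1)
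\]
solves $Ax=y_1$ and $Bx=y_2$. Hence $M'$ is invertible, and
\[
\|(M')^{-1}\|\le\|A^+\|+\frac2\tau\big(1+\|BA^+\|\big)\le C\frac{\sqrt n}k .
\]
Also $\|M'\|\le\|A\|+\|B\|\le C\sqrt n$. So \eqref{goal} holds if $C_2$ is large.

\emph{Change of measure.} Let $\mathcal G$ be the set of signings $B$ that satisfy \eqref{goal}. Fix a value of $W$ for which $\PP(B\in\mathcal G\mid W)\ge1/2$. Let $\PP_0$ be the uniform measure on the signings of the last $k$ rows.

The conditional law of $B$ has density $\prod_{i,l}(1+X_{il}B_{il})$ with respect to $\PP_0$. The second moment of this density under $\PP_0$ is $\prod_{i,l}(1+X_{il}^2)\le e^{\|X\|_\HS^2}$. By the Cauchy--Schwarz inequality and \eqref{mean},
\[
\frac14\le\PP_0(\mathcal G)\,e^{Ck^2}.
\]
Enlarging $C_2$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dense}]
Given $t\ge1$, let $k=\max(\lceil k_0\rceil,3,\lceil C_2t\rceil)$. Then $k\le Ct$. In particular $k\le c_2n$, provided that $t\le cn$ for a small $c$.

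The first $n-k$ rows of $M$ are independent of the last $k$ rows. By Propositions \ref{top} and \ref{bottom}, with probability at least $\frac12e^{-C_2k^2}\ge e^{-Ct^2}$,
\[
s_1(M)\le C_2\sqrt n\qquad\text{and}\qquad s_n(M)\ge\frac k{C_2\sqrt n}\ge\frac t{\sqrt n}.
\]
The choice $t=cn$ gives the bound on $\kappa^*(Q)$.
\end{proof}

\section{Proofs of Theorems \ref{main} and \ref{dirac}}\label{sec6}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Let $|X|+|Y|=n$ and $r=\min(|X|,|Y|)\ge1$. For $Q_n$, the count $e(X,Y)$ is a sum of independent hypergeometric variables. Its mean is at least $\lambda|X||Y|\ge\lambda rn/2$. Chernoff's bound applies by Hoeffding's comparison, and it gives
\[
\PP\big(e(X,Y)<\tfrac\lambda2|X||Y|\big)\le e^{-\lambda rn/16}.
\]
For each $r$ there are at most $2n^{2r}$ pairs $(X,Y)$. So $Q_n$ is $(\lambda/2)$-indecomposable with probability at least $1-e^{-cn}$, where $c=c(\lambda)$. Now apply Theorem \ref{dense}.

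(ii) By passing to subsequences, we may assume that either $d\to\infty$ or $d$ is constant. In the first case $\Delta\to0$. Every signing has $s_1(M)\ge\sqrt d$, so Theorem \ref{rigid}(i) gives $\kappa^*(Q_n)\ge c\Delta^{-1/6}$ with probability at least $1-2e^{-n}$.

In the second case, the number of zero columns of $Q_n$ has mean $n(1-d/n)^n\sim e^{-d}n$. It changes by at most $d$ when one row is changed. By the bounded differences inequality, it is positive with probability tending to one. On that event $\kappa^*(Q_n)=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dirac}]
(i) Let $|X|+|Y|=n$. By symmetry we may assume that $|X|\le n/2$. Then $Y$ omits at most $n/2$ columns, so every row has at least $\delta n\ge\delta|Y|$ ones in $Y$. Thus $Q$ is $\delta$-indecomposable, and Theorem \ref{dense} applies.

(ii) Choose integers $k=k(n)$ with $k\equiv n\pmod2$, $k\ge\max(4m,\sqrt n)$ and $k=o(n)$. Put $N=(n+k)/2$. Consider the $N\times N$ random combinatorial matrix with $k$ ones per row. By Chernoff's bound, all its column sums are at least $3k/4$ with probability tending to one. By Theorem \ref{rigid}(ii), we can fix realizations $P_n$ that have this property and for which $\mu_H\to\mu_{\mathrm{qc}}$ uniformly over the signings $H$ of $P_n$.

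Let $Q$ be the $n\times n$ pattern with $P_n$ as its upper left block and ones everywhere else. Its row and column sums are at least
\[
n-N+\frac{3k}4=\frac n2+\frac k4\ge\frac n2+m .
\]

Let $M$ be any signing of $Q$, and let $H$ be its upper left block. The vectors supported on $[N]$ that are orthogonal to the last $n-N$ rows form a space of dimension at least $2N-n=k$. On this space $\|Mx\|_2=\|Hx\|_2$. By the min-max principle, $s_n(M)\le s_k(H)$. Therefore
\[
\frac{s_n(M)^2}N\le\frac1N\sum_{j\le k}\frac{s_j(H)^2}k\le\frac{4k}N+\int(x^2-4)_+\,\mu_H(dx).
\]
Since $\mu_H$ has second moment $1$, the last integral equals $1-\int\min(x^2,4)\,\mu_H(dx)$. This tends to zero uniformly in $H$, because $\mu_{\mathrm{qc}}$ is supported on $[0,2]$ and also has second moment $1$.

Hence $s_n(M)=o(\sqrt n)$ uniformly over all signings of $Q$. The last row of $M$ has norm $\sqrt n$, so $s_1(M)\ge\sqrt n$. It follows that $\kappa^*(Q)\to\infty$.
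\end{proof}

\end{document}
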